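# The Restricted Isometry Threshold for Laplacians of Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressive sensing approach to community detection uses the graph Laplacian $L$ as a sensing matrix. It therefore needs a lower bound on $\sigma_s$, the least value of $\|Lx\|$ over $s$-sparse unit vectors. Because $L$ annihilates the constant vector, the known bounds for $s=\gamma n$ lose a term that grows with $\gamma$. We show that this loss does not occur until a sharp threshold. In a random $d$-regular graph, for every fixed $d\ge3$, $\sigma_s$ stays strictly above the infinite-tree value $1-2\sqrt{d-1}/d$ up to linear sparsity, and we find the leading term of the gap. We also show that every induced subgraph up to linear size has spectral radius below $2\sqrt{d-1}$. As $d$ grows, the first property ends at $s=(2+o(1))n/\sqrt d$ and the second at $s=(1+o(1))n/\sqrt d$. The same transition gives the exact asymptotic restricted isometry constant, at this scale, of the sparse Stochastic Block Model.

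## 1. Introduction

Community detection asks for sets of vertices that are well connected internally and poorly connected to the rest of a graph. Let $A$ be the adjacency matrix, $D$ the diagonal matrix of degrees and $L=I-D^{-1}A$ the Laplacian. The indicator vector of a small community is sparse and lies close to the kernel of $L$. Lai and Mckenzie [13] proposed to find it by compressive sensing. Their guarantees rest on the restricted isometry property (RIP) of the Laplacian of a single random cluster, which is measured by
$$\sigma_s=\min\|Lx\|,\qquad \delta_s=\max\big|\|Lx\|^2-1\big|.$$
Here $x$ ranges over unit vectors with at most $s$ nonzero entries.

The standard estimate is spectral. On a regular graph with $n$ vertices, at most a fraction $s/n$ of $\|x\|^2$ lies along the constant vector, so [13, Lemma 5.1]
$$\sigma_s^2\ge(1-s/n)\,\lambda_2(L)^2. \tag{1.1}$$
In a random $d$-regular graph $\lambda_2(L)\to1-\rho$, where $\rho=2\sqrt{d-1}/d$. The number $1-\rho$ is also the bottom of the spectrum of $L$ on the infinite $d$-regular tree. The estimate (1.1) has two shortcomings:

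1. It allows $x$ to be flat on its support while its nonconstant part lies at the spectral edge, without asking whether a sparse vector can do both.
2. It drops below the tree value for every fixed $s/n>0$, so it cannot locate the sparsity at which the graph becomes a worse sensing matrix than the tree.

We therefore ask: *at what sparsity does the kernel of $L$ begin to harm the RIP?* Our contributions are the following.

1. A proof that, for every fixed $d\ge3$, a random $d$-regular graph has $\sigma_s>1-\rho$ for all $s\le\gamma_0(d)n$, with
$$\sigma_s=1-\rho+\frac{\pi^2\rho}{2\log_{d-1}^2s}+O\Big(\frac1{\log_{d-1}^3s}\Big). \tag{1.2}$$
All induced subgraphs of these sizes have spectral radius below $2\sqrt{d-1}$. See Theorem 5.1.
2. The sharp thresholds for large fixed $d$. The inequality $\sigma_s>1-\rho$ holds up to $s=(2-\epsilon)n/\sqrt d$ and fails from $(2+\epsilon)n/\sqrt d$ on. For the spectral radius the threshold is $n/\sqrt d$. See Theorem 7.1.
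3. The sharp form, at this scale, of the RIP bounds of [13] for the Stochastic Block Model (SBM). Suppose the clusters have size $n_0$ and expected degree $d$, where $\ln n\ll d=n^{o(1)}$, and a vanishing fraction of the edges join different clusters. At $s=cn_0/\sqrt d$,
$$\sqrt d\,\delta_s\longrightarrow\begin{cases}4,&c\le2,\\ c+4/c,&c\ge2.\end{cases}$$
See Theorem 8.1.

Earlier work is discussed in §2, and background is collected in §3 and §4. In §5 we treat small linear sparsity by an elimination procedure. In §6 we show that larger sets behave like a forest plus a mean field. These two descriptions are joined in §7 to give the thresholds. The SBM is treated in §8, and §9 contains extensions and open questions.

## 2. Related Work

For an Erdős–Rényi cluster, the bound of [13, Theorem 5.2] has leading term $(c+8)/\sqrt d$ at $s=cn_0/\sqrt d$. Using the optimal spectral edge in the same argument gives $(c+4)/\sqrt d$. The later paper [14, Theorem 3.3] proves $\delta_{\gamma n_0}\le\gamma+o(1)$ for more general clustered graphs. Vectors supported on trees have been used in [9] to study the RIP of sparse random rectangular matrices.

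The extreme eigenvalues of random regular graphs are known very precisely [6, 11], but this does not remove the factor $1-s/n$ in (1.1). Kahale [12] and Hsieh, McKenzie, Mohanty and Paredes [10] bound the density and the nonbacktracking spectral radius, respectively, of small subgraphs of near-Ramanujan graphs. Both bounds have an error that is positive at every linear size. The closest earlier bound we know for the adjacency spectral radius is due to Ganguly, McKenzie, Mohanty and Srivastava.

**Theorem 2.1** ([8, Lemma 4.6]). *Suppose $H$ has maximum degree $d$ and girth $g$, and all its subgraphs have average degree at most $2(1+\epsilon)$. Then its spectral radius is at most $2\sqrt{d-1}\,(1+\epsilon)/(1-1/g)$.*

**Remark 2.2.** For sets of size $\gamma n$ in a random regular graph, both this theorem and the spectral method give $2\sqrt{d-1}+\epsilon(\gamma)$ with $\epsilon(\gamma)>0$. We remove this term and, for large $d$, determine the range of $\gamma$ in which it can be removed. We have not found either statement in the literature.

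Theorem 5.1 is a Faber–Krahn inequality. Such inequalities are known for trees [5, 16, 17], whereas our subgraphs may have linearly many independent cycles.

Several of our tools are borrowed. Leaf elimination with boundary weights is the usual Green's function recursion on a tree (see [11]). Removing long paths from a locally sparse graph appears in [2], and unique-neighbor arguments appear in [18]. The level-set estimate in §6 follows Kahn and Szemerédi [7] and Bilu and Linial [3]. The new steps are a system of weights that keeps the total error of the elimination bounded, and a way of joining the resulting exact inequality to an approximate one.

## 3. Preliminaries on Graph Theory

### 3.1 Notation and Definitions

Graphs have vertex set $[n]$, and $\|\cdot\|$ is the Euclidean or operator norm. For $S\subset[n]$, let $G_S$ be the induced subgraph, $A_S$ its adjacency matrix, and $\mathrm{out}_S(v)$ the number of neighbors of $v$ outside $S$. Put
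$$e(X,Y)=\mathbf 1_X^\top A\mathbf 1_Y,\qquad \Lambda_s=\max_{|S|\le s}\lambda_{\max}(A_S).$$
We identify a forest with its adjacency matrix. For a $d$-regular graph with $d\ge3$, we write
$$b=d-1,\qquad \rho=2\sqrt b/d,\qquad \tau(N)=2\sqrt b\,\cos(\pi/N).$$

**Lemma 3.1** (cf. [5]). *In a $d$-regular graph, a ball $B_r$ of radius $r$ has at most $3b^r$ vertices and spectral radius at least $\tau(r+2)$.*

*Proof.* The size is at most $1+d(b^r-1)/(b-1)\le3b^r$. The covering map sends closed walks at the root of the $b$-ary tree of depth $r$ injectively to closed walks at the center of $B_r$. On radial functions, that tree acts as $\sqrt b$ times a path with $r+1$ vertices, so its spectral radius is $\tau(r+2)$. ∎

### 3.2 Random Graphs

A property holds *almost surely* if its probability tends to $1$ as $n\to\infty$. We write $\mathcal G(n,p)$ for the Erdős–Rényi model. The SBM $\mathcal G(n,k,p,q)$ has clusters $C_1,\dots,C_k$ of size $n_0=n/k$ and independent edges, with probability $p$ within clusters and $q$ between them.

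We write $\mathcal R(n,d)$ for the uniform simple $d$-regular graph, with $d$ fixed and $dn$ even. It is obtained by matching $dn$ half-edges uniformly and conditioning on simplicity. For large $n$ this event has probability at least $1/C_d$, for a constant $C_d$ [4]. Hence any $t<dn/2$ given pairs of vertices are all edges with probability at most
$$C_d\Big(\frac{d^2}{dn-2t}\Big)^t. \tag{3.1}$$

We use two published spectral estimates.

**Theorem 3.2.**

1. *(Friedman [6].) Almost surely all eigenvalues of $A$ for $\mathcal R(n,d)$, other than the largest, have modulus at most $3\sqrt d$.*
2. *(Lei and Rinaldo [15, Theorem 5.2].) If the edges are independent with probabilities at most $\Delta/n$, where $\Delta\ge\ln n$, then almost surely $\|A-\mathbb EA\|=O(\sqrt\Delta)$.*

The following first moment bound is the only probabilistic input to §5.

**Lemma 3.3.** *Let $\xi=16\ln d$. Almost surely, every set of $m\le n/(ed)^2$ vertices of $\mathcal R(n,d)$ spans at most $m+\xi m/\ln(n/m)$ edges.*

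*Proof.* Let $\chi=\lfloor\xi m/\ln(n/m)\rfloor+1$ and $t=m+\chi$. We may assume $t\le dm/2$. By (3.1), the probability that some $m$-set spans at least $t$ edges is at most $C_d$ times
$$\Big(\frac{en}m\Big)^m\Big(\frac{em^2}{2t}\Big)^t\Big(\frac{2d}n\Big)^t\le(e^2d)^m\Big(\frac mn\Big)^{\chi/2}\le\Big(\frac{e^2}{d^3}\Big)^m\Big(\frac mn\Big)^{1/4}.$$
The sum over $m$ is $O(n^{-1/4})$. ∎

## 4. Preliminaries on Compressive Sensing

We relate the RIP to quadratic forms in $A$. For a graph of degree, or expected degree, about $d$, put $p=d/n$ and
$$E_\beta(x)=x^\top Ax-\beta p\,\langle\mathbf 1,x\rangle^2,\qquad 0\le\beta\le\tfrac12 .$$
The form $E_0$ governs $\Lambda_s$, while $\sigma_s$ is governed by $E_\beta$ with $\beta\approx1/2$. This accounts for the factor $2$ between our two thresholds.

**Lemma 4.1.** *Let $G$ be $d$-regular.*

1. *$\sigma_s\ge1-\Lambda_s/d$.*
2. *Let $0<\tau<d$ and $\beta=(d-\tau)/(2d)$. If $E_\beta(x)\le\tau\|x\|^2$, then $\|Lx\|\ge(1-\tau/d)\|x\|$.*

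*Proof.* Part 1 follows from $\|Lx\|\|x\|\ge x^\top Lx$. For part 2, put $y=\tau x-Ax$, so that $dLx=(d-\tau)x+y$. We have
$$\|y\|^2\ge\langle\mathbf 1,y\rangle^2/n=(d-\tau)^2\langle\mathbf 1,x\rangle^2/n.$$
Expanding the square gives
$$d^2\|Lx\|^2\ge(d-\tau)^2\|x\|^2+2(d-\tau)\big(\tau\|x\|^2-E_\beta(x)\big).\qquad∎$$

## 5. The RIP for $\mathcal R(n,d)$ at Small Linear Sparsity

Let $\gamma_0=\exp(-C_0\ln^2d)$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 5.1.** *Fix $d\ge3$ and draw $G$ from $\mathcal R(n,d)$. Almost surely, for all $1\le s\le\gamma_0n$,*
$$\Lambda_s\le\tau(\log_bs+105)<2\sqrt{d-1}\qquad\text{and}\qquad\sigma_s>1-\rho .$$
*If also $s\ge b^4$, then $\Lambda_s\ge\tau(\log_bs-2)$, and (1.2) holds with an absolute implied constant.*

We prove a stronger, deterministic inequality. Its boundary term will be needed in §7.

**Lemma 5.2.** *Let $G$ be a $d$-regular graph satisfying the conclusion of Lemma 3.3. Let $1\le|S|\le\gamma_0n$, $0\le t\le d$ and $N\ge\log_b|S|+t+105$. Every $x$ supported in $S$ satisfies*
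$$x^\top Ax+\frac{t}{(t+1)\sqrt b}\sum_{v\in S}\mathrm{out}_S(v)\,x_v^2\le\tau(N)\|x\|^2 .$$

### 5.1 A Weight Function

Let $N\ge105$, $\theta=\pi/N$ and $\mu=2\cos\theta\ge1.99$. For $0\le u\le N-101$ and $w=b^u$, define
$$h(u)=\frac{\sin(u\theta)}{\sin((u+1)\theta)},\qquad g(w)=h(\log_bw).$$
One may think of $g(w)$ as bounding the effect of an eliminated tree with $w$ boundary edges.

**Lemma 5.3.**

1. *$\dfrac u{u+1}\le h(u)\le1.01$ and $h'(u)\ge\dfrac1{2(u+1)^2}$.*
2. *If $w_1,\dots,w_b\ge1$ have sum $w\le b^{N-101}$, then $\mu-\frac1b\sum_ig(w_i)\ge1/g(w)$.*

*Proof.* The lower bound on $h$ holds because $\sin y/y$ decreases on $(0,\pi)$. Next,
$$h(u)=\cos\theta-\sin\theta\cot((u+1)\theta),\qquad -\theta\cot((u+1)\theta)\le\frac1{N-u-1}\le0.01 .$$
Hence $h\le1.01$. The formula $h'=\theta\sin\theta/\sin^2((u+1)\theta)$ gives the bound on $h'$.

Furthermore, $h''=-2\theta\cot((u+1)\theta)\,h'\le(\ln b)h'$, which says that $g$ is concave. The addition formula for the sine gives $\mu-h(u)=1/h(u+1)$. By Jensen's inequality,
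$$\mu-\tfrac1b\textstyle\sum_ig(w_i)\ge\mu-g(w/b)=1/g(w).\qquad∎$$

### 5.2 The Elimination Procedure

*Proof of Lemma 5.2.* Let $s=|S|$ and $W=2(d+2)b^ts$. Then $W\le b^{N-101}$.

We maintain an induced subgraph $H$, initially $G_S$. Each vertex $v$ carries $d-\deg_H(v)$ *stubs*, and each stub has a weight of at least $1$. The initial weights all equal $b^t$. Define
$$Q_H(x)=\sum_{v\in H}\alpha_vx_v^2-\frac2{\sqrt b}\sum_{\{u,v\}\in E(H)}x_ux_v,\qquad \alpha_v=\mu-\frac1b\sum_{\text{stubs at }v}g(\text{weight}).$$
Since $g(b^t)\ge t/(t+1)$, it suffices to show that the initial form is nonnegative. We delete vertices until none remain, in such a way that the total weight stays at most $W$ and $Q_H(x)$ never increases.

**Step 1: the moves.** Let $m$ be the current number of vertices, and put
$$\kappa=\frac1{400\xi},\qquad \eta=\Big(\frac mn\Big)^\kappa,\qquad \ell=\Big\lfloor\frac{\ln(n/m)}{12\xi}\Big\rfloor .$$
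Then $\ell\ge1$, $\eta\le d^{-C_0/6400}$ and $0.94^\ell\le2\eta^2$. Apply the first available move:

- **(a)** Delete a component that is an isolated vertex or a cycle.
- **(b)** Delete a leaf. Give its neighbor a new stub whose weight is the total weight at the leaf.
- **(c)** Delete a path of $2\ell$ vertices of degree two whose total weight is at most $4\ell W/m$. For each half of this path, let $w$ be one plus its total weight, and give the adjacent surviving vertex a new stub of weight $(1+\eta)w$.

Suppose the total weight is at most $W$ and neither (a) nor (b) is available. We check that (c) is available. By Lemma 3.3, $\chi=|E(H)|-m\le m/(12\ell)$. All degrees are at least two and $\sum_v(\deg_Hv-2)=2\chi$. So at most $2\chi$ vertices have degree three or more, and their degrees sum to at most $6\chi$. The vertices of degree two therefore form at most $3\chi$ paths.

Cut these paths into disjoint segments of $2\ell$ vertices. At most $2\chi+3\chi(2\ell-1)\le m/2$ vertices of $H$ are left over. There are thus at least $m/(4\ell)$ segments, and one of them has weight at most $4\ell W/m$.

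**Step 2: the total weight.** Only move (c) increases the total weight. It does so by at most
$$4+\frac{4\ell\eta W}m\le4+2Wn^{-\kappa}\sum_{j=m-2\ell+1}^mj^{\kappa-1}.$$
There are at most $s/2$ such moves, and their ranges of $j$ are disjoint. By induction, the total weight never exceeds
$$db^ts+2s+\frac2\kappa\gamma_0^\kappa W\le W,$$
because $2\gamma_0^\kappa/\kappa=12800(\ln d)\,d^{-C_0/6400}\le1/2$. In particular, Lemma 5.3 applies to all weights that occur.

**Step 3: the quadratic form.** An isolated vertex has $\alpha_v\ge1.99-1.01d/b>0$. A vertex of degree two has
$$\alpha_v\ge0.98+1.01/b\ge2/\sqrt b. \tag{5.1}$$
Thus move (a) removes a nonnegative part of $Q_H$.

For the other moves we use
$$\frac{x_v^2}y-\frac2{\sqrt b}x_ux_v\ge-\frac yb\,x_u^2\qquad(y>0). \tag{5.2}$$
A leaf $v$ of total weight $w$ has $b$ stubs, so $\alpha_v\ge1/g(w)$ by Lemma 5.3. Taking $y=g(w)$ in (5.2) settles move (b).

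For move (c), first remove the middle edge $\{v,v'\}$ using $2x_vx_{v'}\le x_v^2+x_{v'}^2$. Number one half of the path $v_1,\dots,v_\ell$, starting at the middle. Eliminate these vertices in order by (5.2), with
$$y_0=\sqrt b,\qquad y_i=f_i(y_{i-1}),\qquad f_i(y)=\frac1{\alpha_{v_i}-y/b}.$$
This leaves the term $-y_\ell x_u^2/b$ at the adjacent surviving vertex $u$.

By (5.1), the denominator of $f_i$ on $[0,\sqrt b]$ is at least $0.98+1.01/b-1/\sqrt b\ge0.73$. So $f_i$ is increasing, maps this interval into itself, and has derivative at most $1/(2\cdot0.73^2)<0.94$ there. If the recursion were started at $0=g(1)$, repeated use of Lemma 5.3 would bound its last term by $g(w)$. Consequently
$$y_\ell\le g(w)+0.94^\ell\sqrt b\le g(w)+2\sqrt b\,\eta^2 .$$

It remains to absorb the last term. Since $w\le1+4\ell W/m$ and $t\le d$,
$$\log_b(2w)+1=O(d+\ln(n/m))=O(d\ln(1/\eta)).$$
Lemma 5.3 then gives, for an absolute constant $C$,
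$$g((1+\eta)w)-g(w)\ge\frac{\log_b(1+\eta)}{2(\log_b(2w)+1)^2}\ge\frac{\eta}{Cd^3\ln^2(1/\eta)}\ge2\sqrt b\,\eta^2 .$$
The final inequality holds for large $C_0$, since $\eta\le d^{-C_0/6400}$. Hence $y_\ell\le g((1+\eta)w)$, and move (c) does not increase $Q_H(x)$. ∎

*Proof of Theorem 5.1.* Lemma 5.2 with $t=0$ gives the upper bound on $\Lambda_s$. Lemma 4.1 gives $\sigma_s\ge1-\Lambda_s/d>1-\rho$.

For $s\ge b^4$, let $r=\lfloor\log_b(s/3)\rfloor-1$ and let $x$ be the unit Perron vector of a ball $B_r$. By Lemma 3.1,
$$\Lambda_s\ge x^\top Ax\ge\tau(\log_bs-2).$$
Both $x$ and $Ax$ are supported in $B_{r+1}$, which has at most $s$ vertices. So $\|Ax\|\le\Lambda_s$, and
$$\sigma_s^2\le\Big(1-\frac{\Lambda_s}d\Big)^2+\frac2d\big(\Lambda_s-x^\top Ax\big)=\Big(1-\frac{\Lambda_s}d\Big)^2+O(\log_b^{-3}s).$$
Since $1-\rho>0.05$, taking square roots and expanding the cosine gives (1.2). ∎

## 6. The Structure of Larger Sets

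In this section $G$ is drawn either from $\mathcal R(n,d)$ with $d$ a sufficiently large constant, or from $\mathcal G(n,d/n)$ with $d/\ln n\to\infty$. In the second model all degrees are almost surely $(1+o(1))d$, by the Chernoff bound. In the first model, $o(1)$ denotes from now on an error that can be made arbitrarily small by fixing $d$ large and then letting $n\to\infty$. Put
$$p=d/n,\qquad p^+=(1+3/\ln d)\,p,\qquad \nu=31\ln^2d .$$

### 6.1 Edge Counts

For $U\subset[n]$, let $Y(U)$ be the set of vertices outside $U$ with at least two neighbors in $U$.

**Lemma 6.1.** *Almost surely the following hold.*

1. *If $|X|,|Y|\le nd^{-0.4}$, then $e(X,Y)\le p^+|X||Y|+\nu\max(|X|,|Y|)$.*
2. *If $|U|\le nd^{-1.24}$, then $e(U,U\cup Y(U))\le d^{0.8}|U|$.*
3. *If $nd^{-0.6}\le|X|\le nd^{-0.4}$, then $e(X,X)\ge(1-1/\ln d)\,p|X|^2$.*

*Proof.* Let $\bar p=(1+1/\ln d)p$. By (3.1), any $t\le n$ given pairs are all edges with probability at most $C_d\bar p^{\,t}$. In the Erdős–Rényi model this holds with $C_d=1$.

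*Part 1.* Let $m=\max(|X|,|Y|)$, $t=m\lceil15\ln^2d\rceil$ and $\vartheta=1+1/\ln d+1/(\bar pm)$. Then
$$\ln(en/m)\le2\ln d+\ln\vartheta\le5\ln^2d\,\ln\vartheta .$$
If $Z$ counts the edges among $M$ given pairs, Markov's inequality for its $t$-th falling factorial yields
$$\mathbb P[Z\ge\vartheta M\bar p+t]\le C_d\vartheta^{-t}\le C_d(en/m)^{-3m}.$$
Apply this separately to the pairs $(u,v)\in X\times Y$ with $u<v$ and to those with $u>v$. There are at most $(en/m)^{2m}$ choices of $X,Y$, and $\sum_m(m/en)^m\to0$. So almost surely $e(X,Y)\le\vartheta\bar p|X||Y|+2t$ for all choices. This implies part 1.

*Part 2.* Let $m=|U|$ and $r=\lceil d^{0.79}\rceil$. Then
$$\mathbb P[|Y(U)|\ge rm]\le C_d\binom n{rm}(m\bar p)^{2rm}\le C_d\Big(\frac{4d^{1.21}m}n\Big)^{rm}\le C_d\Big(\frac m{en}\Big)^{rm/100}.$$
A union bound gives $|Y(U)|\le rm$ for all such $U$. By part 1,
$$e(U,U\cup Y(U))\le(p^+m+\nu)(r+1)m\le d^{0.8}m.$$

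*Part 3.* Let $m=|X|$ and $M=pm^2/2$. In the Erdős–Rényi model, the number of edges inside $X$ is binomial with mean $(1-1/m)M$. In the random matching, reveal the partners of the half-edges at $X$ one at a time. While fewer than $M$ pairs inside $X$ have appeared, step $i\le dm-M$ creates one with conditional probability at least $(dm-M-i)/(dn)$.

In both models, the lower tail below $M$ is therefore bounded by that of a sum of independent Bernoulli variables with mean $(1-O(d^{-0.4}))M$. By the Chernoff bound, part 3 fails for $X$ with probability at most $C_d\exp(-md^{0.3})$. There are at most $(ed^{0.6})^m$ sets of size $m$, so a union bound applies. ∎

### 6.2 Reduction to a Forest

**Theorem 6.2.** *Almost surely, every set $S$ with $|S|\le s\le nd^{-0.45}$ admits a function $\mathrm{lev}:S\to\{0,1,\dots\}$ and a rooted forest $F\subset G_S$ with the following properties.*

1. *At most $sd^{-j/2}$ vertices have level $j$ or more.*
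2. *Each parent has a higher level than its children.*
3. *For all $x$ supported in $S$ and all $0\le\beta\le1/2$,*
$$E_\beta(x)\le|x|^\top F|x|+(p^+-\beta p)s\sum_{\mathrm{lev}(v)=0}x_v^2+2d^{0.41}\|x\|^2. \tag{6.1}$$

*For $\beta=1/2$, the same bound holds for $|E_\beta(x)|$.*

*Proof.* **Step 1: a forest.** Let $\Delta=d^{0.8}$, and let $U$ be the set of vertices of degree greater than $\Delta$ in $G_S$. Lemma 6.1(1) gives $\Delta|U|\le p^+s|U|+\nu s$, so $|U|\le nd^{-1.24}$.

While $U$ is nonempty, Lemma 6.1(2) provides $u\in U$ with at most $\Delta$ neighbors in $U\cup Y(U)$. Declare its other neighbors in $S$ to be its children, and remove $u$ from $U$. These children have no neighbor in the remaining set $U$, so no vertex receives two parents. A child is never in $U$ when its parent is removed, so no cycle arises. We obtain a rooted forest $F_0$ such that $B=A_S-F_0$ has row sums at most $\Delta$.

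**Step 2: the remaining edges.** For $X,Y\subset S$, the row sum bound and Lemma 6.1(1) give
$$\mathbf 1_X^\top B\mathbf 1_Y-p^+|X||Y|\le\min\Big(\Delta|X|,\ \Delta|Y|,\ \sqrt{\nu\Delta|X||Y|}\Big).$$
The third bound is the geometric mean of $\Delta\min(|X|,|Y|)$ and $\nu\max(|X|,|Y|)$.

Let $x,y\ge0$ be supported in $S$. Take $X=\{v:x_v>t\}$ and $Y=\{v:y_v>u\}$, and integrate over $t,u>0$. Use the first bound when $u\le t/\Delta$ and the second when $t\le u/\Delta$. Elsewhere use the third, together with $2\sqrt{|X||Y|}\le(t/u)|X|+(u/t)|Y|$. Since $\int_0^\infty t|X|\,dt=\|x\|^2/2$ and $1+\sqrt{\nu\Delta}\ln\Delta\le d^{0.41}$, we get
$$x^\top By\le p^+\|x\|_1\|y\|_1+\tfrac12d^{0.41}\big(\|x\|^2+\|y\|^2\big). \tag{6.2}$$

Now let $x=x_+-x_-$ be signed, and put $u_\pm=\|x_\pm\|_1$. We have $x^\top Ax\le x_+^\top Ax_++x_-^\top Ax_-$. As $\beta\le1/2$, we also have
$$p^+(u_+^2+u_-^2)-\beta p(u_+-u_-)^2\le(p^+-\beta p)(u_++u_-)^2 .$$
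Thus (6.2) gives
$$E_\beta(x)\le|x|^\top F_0|x|+(p^+-\beta p)\|x\|_1^2+d^{0.41}\|x\|^2. \tag{6.3}$$
The same bound holds for $-E_{1/2}(x)$, because $-x^\top Ax\le2x_+^\top Ax_-$ and
$$2p^+u_+u_-+\tfrac p2(u_+-u_-)^2\le(p^+-\tfrac p2)(u_++u_-)^2 .$$

**Step 3: levels.** Let $S_0=S$, and let $S_{j+1}$ consist of the vertices of $S_j$ with at least $\sqrt d$ children in $S_j$. Then $|S_{j+1}|\le|S_j|/\sqrt d$. Put $\mathrm{lev}(v)=\max\{j:v\in S_j\}$.

Obtain $F$ from $F_0$ by deleting the edges that violate property 2. Each parent loses fewer than $\sqrt d$ children. For a parent $u$ and child $v$ we have $2|x_ux_v|\le d^{-1/4}x_u^2+d^{1/4}x_v^2$, so the deleted edges contribute at most $2d^{1/4}\|x\|^2$. Finally, Cauchy–Schwarz on $S\setminus S_1$ and on $S_1$ gives
$$\|x\|_1^2\le s\sum_{\mathrm{lev}(v)=0}x_v^2+3sd^{-1/4}\|x\|^2 .$$
Since $p^+s\le2d^{0.55}$, inequality (6.3) implies (6.1). ∎

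### 6.3 The Maximum of $E_\beta$

Define $\Phi(a)=2$ for $0\le a\le1$, and $\Phi(a)=a+1/a$ for $a\ge1$.

**Theorem 6.3.** *Fix $c>0$ and $\beta\in[0,1/2]$, and let $s=\lfloor cn/\sqrt d\rfloor$. Almost surely every $s$-sparse unit vector satisfies*
$$E_\beta(x)\le\big(\Phi((1-\beta)c)+o(1)\big)\sqrt d .$$
*For $\beta=1/2$ the same holds for $|E_\beta(x)|$. If $d=n^{o(1)}$, in particular in the regular model, some $s$-sparse unit vector attains the bound on $E_\beta$ up to $o(\sqrt d)$.*

*Proof.* Let $a=(1-\beta)c$ and $\omega=\max(1,a)$, so that $\Phi(a)=\omega+1/\omega$. For each parent $u$ and child $v$ in (6.1), use
$$2|x_ux_v|\le\frac\omega{\sqrt d}\,x_u^2+\frac{\sqrt d}\omega\,x_v^2. \tag{6.4}$$
A vertex of level zero has no children, so its total coefficient is at most $(a+1/\omega+o(1))\sqrt d$. Every other vertex has coefficient at most $(\omega+1/\omega+o(1))\sqrt d$. This proves the upper bounds.

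For the lower bound, fix an integer $R$. Let $d'=\lfloor d_{\min}-2d^{0.8}\rfloor$, where $d_{\min}$ is the minimum degree. Choose any set $V_R$ of $\lfloor s/(1+d'+\dots+d'^R)\rfloor$ vertices. This number tends to infinity because $d=n^{o(1)}$.

Given $V_{j+1}$, Lemma 6.1(2) shows that it has at least $(d_{\min}-d^{0.8})|V_{j+1}|$ neighbors outside itself. At most $|V_{j+1}|$ of these lie in the sets chosen earlier. Let $V_j$ consist of $d'|V_{j+1}|$ of the others. The sets $V_R,\dots,V_0$ are disjoint, their union has size at most $s$, and $|V_0|=(1-o(1))s$.

Let $x=\sum_{j=0}^Ra_j\mathbf 1_{V_j}/\sqrt{|V_j|}$, where $(a_j)$ is the unit vector proportional to $(\omega^{-j})$. Then $\langle\mathbf 1,x\rangle^2=(a_0^2+o(1))s$. Using $e(V_{j+1},V_j)\ge|V_j|$, and Lemma 6.1(3) for $V_0$, we find
$$E_\beta(x)\ge\Big(2\sum_{j<R}a_ja_{j+1}+a\,a_0^2-o(1)\Big)\sqrt d .$$
As $R\to\infty$, the main term in parentheses tends to $2/\omega+a(1-\omega^{-2})=\Phi(a)$. ∎

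## 7. The RIP Threshold for $\mathcal R(n,d)$

**Theorem 7.1.** *Let $0<\epsilon<1$, fix $d\ge d_0(\epsilon)$, and put $\tau_s=\tau(\log_bs+9\ln^2d)$. Almost surely $\mathcal R(n,d)$ has the following properties.*

1. *For all $1\le s\le(2-\epsilon)n/\sqrt d$, we have $\sigma_s\ge1-\tau_s/d>1-\rho$. For all $s\ge(2+\epsilon)n/\sqrt d$, we have $\sigma_s<1-\rho$.*
2. *For all $1\le s\le(1-\epsilon)n/\sqrt d$, we have $\Lambda_s\le\tau_s<2\sqrt{d-1}$. For all $s\ge(1+\epsilon)n/\sqrt d$, we have $\Lambda_s>2\sqrt{d-1}$.*

*Moreover, for fixed $c>0$ and $s=\lfloor cn/\sqrt d\rfloor$,*
$$\sigma_s=1-\frac{\Phi(c/2)+o(1)}{\sqrt d},\qquad \delta_s=\frac{2\Phi(c/2)+o(1)}{\sqrt d},\qquad \Lambda_s=(\Phi(c)+o(1))\sqrt d. \tag{7.1}$$

Theorem 6.3 cannot give the bounds below the thresholds. At linear sparsity the gap $2\sqrt b-\tau_s$ tends to zero with $n$, while the error in (6.1) does not. We therefore use (6.1) only on the low levels, where there is room for the error, and apply Lemma 5.2 to the rest.

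**Lemma 7.2.** *Fix $d\ge d_0(\epsilon)$. Almost surely the following holds. If $0\le\beta\le1/2$, $s\ge\gamma_0n$ and $(1-\beta)ps\le(1-\epsilon)\sqrt d$, then $E_\beta(x)\le\tau_s\|x\|^2$ for every $s$-sparse $x$.*

*Proof.* We have $s\le2n/\sqrt d$, and $\tau_s\ge2\sqrt b-1$ for large $n$. Apply Theorem 6.2 to $S=\operatorname{supp}x$, and let $R=\lceil\ln^2d\rceil$.

**Step 1: a core.** Start with the set $T$ of vertices of level at least $R$. Its size is some $m\le nd^{-R/2}$. Whenever a path on at most three vertices of $S\setminus T$ sends at least two edges to $T$, add its vertices to $T$.

Each addition raises the number of edges minus the number of vertices by at least one. If $m\ge1$ and $2m$ additions were made, this difference would be at least $m$, with $|T|\le7m$. That contradicts Lemma 3.3. If $m=0$, nothing is added. The procedure therefore ends with
$$|T|\le7nd^{-R/2}\le\gamma_0n .$$

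Let $O=S\setminus T$, and let $\partial$ be the set of vertices of $O$ adjacent to $T$. By construction, each vertex of $\partial$ has exactly one neighbor in $T$, and each vertex of $O$ has at most one neighbor in $\partial$.

Let $y$ and $z$ be the restrictions of $x$ to $T$ and $O$. Then
$$\langle\mathbf 1,x\rangle^2\ge(1-1/\ln d)\langle\mathbf 1,z\rangle^2-(\ln d)\langle\mathbf 1,y\rangle^2 .$$
With $\beta'=(1-1/\ln d)\beta$, it follows that
$$E_\beta(x)\le y^\top Ay+p(\ln d)\langle\mathbf 1,y\rangle^2+2y^\top Az+E_{\beta'}(z). \tag{7.2}$$

**Step 2: outside the core.** For $0\le j\le R$, put $\omega_j=1-\frac1{2(R+j)}$. These numbers increase with $j$, and for $j<R$,
$$\omega_j+\frac1{\omega_{j+1}}=2-\frac1{(2R+2j)(2R+2j+1)}\le2-\frac1{16R^2}.$$
Apply (6.1) to $E_{\beta'}(z)$. The coefficient of its level-zero term is
$$(p^+-\beta'p)s\le(1-\epsilon+8/\ln d)\sqrt d\le\omega_0\sqrt d .$$

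The edges of $F$ inside $O$ whose child lies in $\partial$ form a graph of maximum degree at most two. Discard them, at a cost of $2\|z\|^2$. Declare the parent of each $v\in\partial$ to be its neighbor in $T$. Every remaining edge of $F$ inside $O$, and every edge between $T$ and $O$, now joins a vertex of $O$ to its unique parent.

To such an edge with child $v$, apply (6.4) with $\omega=\omega_{\mathrm{lev}(v)+1}$. Consider a vertex of $O$ at level $j$. If $j\ge1$, its children contribute at most $\omega_j\sqrt d$ to its coefficient. If $j=0$, it has no children, and the level-zero term contributes at most $\omega_0\sqrt d$. In both cases its total coefficient is at most
$$\Big(\omega_j+\frac1{\omega_{j+1}}\Big)\sqrt d+2+2d^{0.41}\le2\sqrt b-1\le\tau_s .$$
A vertex of $T$ receives at most $\omega_R/\sqrt d$ for each neighbor in $O$. Therefore
$$2y^\top Az+E_{\beta'}(z)\le\tau_s\|z\|^2+\omega_RP(y),\qquad P(y):=\frac1{\sqrt b}\sum_{u\in T}\mathrm{out}_T(u)\,y_u^2. \tag{7.3}$$

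**Step 3: inside the core.** We may assume $T\neq\emptyset$. Let $Q(y)=\tau_s\|y\|^2-y^\top Ay$. Lemma 5.2 with $t=8R$ shows that $0\le P\le(1+\frac1{8R})Q$ on vectors supported in $T$. Since $\omega_R=1-\frac1{4R}$,
$$\omega_RP(y)\le\Big(1-\frac1{8R}\Big)Q(y). \tag{7.4}$$

Regularity gives the identity
$$(d-\tau_s)\langle\mathbf 1,y\rangle=\sum_{u\in T}\mathrm{out}_T(u)\,y_u-\mathbf 1_T^\top(\tau_sI-A)y .$$
By Cauchy–Schwarz, the square of the first term on the right is at most $d|T|\sqrt b\,P(y)\le2d^{3/2}|T|Q(y)$. By Cauchy–Schwarz for the nonnegative form $Q$, the square of the second is at most $\tau_s|T|Q(y)$. For large $d$ we conclude that $\langle\mathbf 1,y\rangle^2\le|T|Q(y)$. Hence
$$p(\ln d)\langle\mathbf 1,y\rangle^2\le7d^{1-R/2}(\ln d)\,Q(y)\le\frac{Q(y)}{8R}. \tag{7.5}$$
Combining (7.2)–(7.5) gives $E_\beta(x)\le y^\top Ay+Q(y)+\tau_s\|z\|^2=\tau_s\|x\|^2$. ∎

*Proof of Theorem 7.1.* For $s\le\gamma_0n$, the bounds below the thresholds follow from Theorem 5.1 and Lemma 4.1(1). For larger $s$, Lemma 7.2 with $\beta=0$ bounds $\Lambda_s$.

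To bound $\sigma_s$, take $\beta=(d-\tau_s)/(2d)$. Then $1-\beta\le1/2+d^{-1/2}$, so $s\le(2-\epsilon)n/\sqrt d$ implies $(1-\beta)ps\le(1-\epsilon/3)\sqrt d$. Apply Lemma 7.2 with $\epsilon/3$, followed by Lemma 4.1(2).

By Theorem 3.2(1), every unit vector has $\|Ax\|^2=dp\langle\mathbf 1,x\rangle^2+O(d)$. Therefore
$$1-\|Lx\|^2=\frac2dE_{1/2}(x)+O(1/d).$$
Theorem 6.3 now gives (7.1). The statements above the thresholds follow from (7.1) and monotonicity in $s$, since $\Phi(a)>2$ for $a>1$. ∎

**Remark 7.3.** Since $\sigma_s$ is nonincreasing, Theorems 5.1 and 7.1 show that (1.2) holds for all $b^4\le s\le(2-\epsilon)n/\sqrt d$, with an implied constant depending on $d$.

## 8. The RIP for $\mathcal G(n,k,p,q)$

We return to the model studied in [13].

**Theorem 8.1.** *Draw $G$ from $\mathcal G(n,k,p,q)$ and put $d=n_0p$. Suppose that $k$ is fixed, $q=o(p)$ and $d/\ln n\to\infty$. Fix $c>0$ and let $s=\lfloor cn_0/\sqrt d\rfloor$. Almost surely*
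$$\sqrt d\,\delta_s\le2\Phi(c/2)+o(1).$$
*If $d=n^{o(1)}$, then both $\sqrt d\,\delta_s$ and $\sqrt d\,(1-\sigma_s^2)$ converge in probability to $2\Phi(c/2)$. This limit equals $4$ for $c\le2$ and $c+4/c$ for $c\ge2$.*

*Proof.* Let $x$ be an $s$-sparse unit vector and $x^{(a)}$ its restriction to $C_a$. Let $A'$ be the adjacency matrix of the edges between clusters. The estimates below hold almost surely, uniformly in $x$. By Theorem 3.2(2),
$$|x|^\top A|x|\le ps+O(\sqrt d)=O(\sqrt d),\qquad |x|^\top A'|x|\le qs+O(\sqrt{nq+\ln n})=o(\sqrt d).$$
All degrees are $(1+o(1))d$, so
$$x^\top D^{-1}Ax=\frac1d\sum_ax^{(a)\top}Ax^{(a)}+o(d^{-1/2}).$$

Next, $Ax=p\sum_a\langle\mathbf 1,x^{(a)}\rangle\mathbf 1_{C_a}+r$, where $\|r\|\le q\sqrt{ns}+O(\sqrt d)=o(d^{3/4})$. The first summand has squared norm $dp\sum_a\langle\mathbf 1,x^{(a)}\rangle^2=O(d^{3/2})$. Hence
$$\|D^{-1}Ax\|^2=\frac pd\sum_a\langle\mathbf 1,x^{(a)}\rangle^2+o(d^{-1/2}).$$
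Together these give
$$1-\|Lx\|^2=\frac2d\sum_aE_{1/2}(x^{(a)})+o(d^{-1/2}),$$
where the $a$-th form belongs to $G_{C_a}$, which is distributed as $\mathcal G(n_0,p)$.

Since $\sum_a\|x^{(a)}\|^2=1$, applying Theorem 6.3 in each cluster proves the upper bound. Its test vector, placed in $C_1$, proves the matching lower bound on $1-\sigma_s^2$, and hence on $\delta_s$. ∎

## 9. Extensions and Open Questions

1. The proof of Theorem 5.1 uses only regularity and the conclusion of Lemma 3.3. The theorem therefore holds for every $d$-regular graph with that property, with no assumption on its spectral gap.
2. Let $|S|=\gamma n$. A random walk from a uniform vertex starts in $S$ and stays there for $t$ steps with probability $n^{-1}\mathbf 1^\top(A_S/d)^t\mathbf 1$. The spectral bound on this probability [1] is $\gamma(\rho+\gamma(1-\rho)+o(1))^t$. Theorems 5.1 and 7.1(2) improve it to $\gamma\rho^t$, simultaneously for all $t$ and all sets in their ranges.
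3. The thresholds in Theorem 7.1 are sharp as $d\to\infty$. We have not found their exact values for a given $d$, such as $d=3$, and we have not optimized $C_0$ or $d_0(\epsilon)$. For SBM degrees that grow polynomially in $n$, Theorem 8.1 asserts only the upper bound.
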